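\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Area}{\operatorname{Area}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\dens}{\operatorname{dens}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diver}{\operatorname{div}}

\title{An exponential quantum query lower bound\\ for the minimal surface problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $n$-dimensional minimal surface problem has been proposed as a candidate for an exponential quantum speedup.
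We show that it has no efficient quantum algorithm when the boundary data is accessed by evaluation queries.
On the unit ball, with $n^{10}$-Lipschitz boundary data in $[0,1]$, estimating the least area to relative error $n^{-1/2}$ takes $2^{n^{\Omega(1)}}$ quantum queries.
On a box of thickness $2/K$ with $K^{10}$-Lipschitz data, where $K$ is at least a fixed power of $n$, the quantum and the deterministic query complexities at additive error $1/K$ are both $K^{\Theta(n)}$.
These bounds hold although the problem is convex and its value is stable under $L^1$ perturbations of the data.
The proof hides a matching problem in the boundary data.
Its main ingredients are two small matrices that agree on all trees of exponential size but have different matching numbers, and a way to draw a random graph in a grid without making its cycles easier to find.
\end{abstract}

\setcounter{tocdepth}{2}
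\tableofcontents

\section*{Part I: Introduction and results}
\addcontentsline{toc}{section}{Part I: Introduction and results}

\section{Introduction}

A function on an $n$-dimensional mesh has exponentially many values, yet it fits in polynomially many qubits.
It is therefore natural to hope that quantum computers can minimize convex functionals in high dimension.
Lee~\cite{Lee25}, following Papageorgiou and Petras~\cite{PP14}, gave an efficient quantum algorithm for one variational problem, the ground energy of a Schr\"odinger operator with a convex potential.
Lee then proposed the calculus of variations in general as a source of exponential speedups.
The concrete test case was the \emph{bubble problem}: given $b:\partial\Omega\to\R$,
\[
\text{minimize}\quad\int_\Omega\sqrt{1+|\nabla u|^2}\qquad\text{subject to}\quad u=b\ \text{ on }\partial\Omega .
\]

In this work we prove that the bubble problem suffers the curse of dimensionality on a quantum computer.
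The result covers all algorithms that use $b$ by evaluating it, possibly in superposition, which is how the algorithm of~\cite{Lee25} uses its potential.
It holds on the unit ball, with bounded data, a polynomial Lipschitz constant and inverse polynomial accuracy (Theorem~\ref{thm:ball}).
On a thin box we determine the query complexity up to a constant factor in the exponent.
There, no quantum algorithm is more than polynomially better than reading $b$ on a mesh (Theorem~\ref{thm:box}).

The usual way to prove such a bound is to hide a small bump in the input and appeal to the hardness of search.
That cannot work here.
The least area is a Lipschitz function of $b$ in the $L^1$ norm (Lemma~\ref{lem:layer}), so two inputs with noticeably different answers differ on an inverse polynomial fraction of the boundary.
In this respect the least area resembles the mean of $b$, which sampling estimates in any dimension.
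Sampling also solves the linearized problem, since each value of a harmonic function is a mean of its boundary values.
A lower bound must therefore use the nonlinearity, and it must conceal a difference that is spread over the whole boundary.

We do this in three stages.
First, we construct two random bipartite graphs whose matching numbers differ noticeably, although their statistics agree \emph{exactly} on every forest up to an exponential size.
Second, we draw these graphs in a high-dimensional grid by routing the edges through a random switching network.
An algorithm can inspect the middle of a wire, and we use the representation theory of the symmetric group to show that this does not help.
Third, we show that a minimal surface with finely striped boundary data computes a minimum cut in the grid.

Two further results follow from the proof.
If quantum-secure pseudorandom functions exist, then polynomial-time query algorithms fail even on boundary data computed by a short program (Corollary~\ref{cor:succinct}).
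We also obtain an exponential quantum lower bound for estimating the matching number of a bounded-degree graph (Corollary~\ref{cor:matching}).

We know of no earlier superpolynomial lower bound for the bubble problem, even against randomized classical algorithms.
Montanaro and Pallister~\cite{MP16} gave evidence against superpolynomial speedups for the finite element method in fixed dimension, and left open a large advantage in high dimension.
Their oracle lower bound encodes unstructured search in data with large derivatives.
The recent quantum lower bounds for convex optimization over $\R^n$ are nearly linear in $n$~\cite{Chi26,ACF26}.

The closest earlier work is the classical lower bound of Behnezhad, Roghani and Rubinstein~\cite{BRR23} for estimating the size of a maximum matching.
We borrow their layered graph and their hierarchy of ``delusive'' vertices.
Their analysis follows the paths explored by a classical algorithm.
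We instead choose the weights so that exact linear identities hold, as the polynomial method~\cite{BBCMW01} requires.
Tree statistics have been studied by linear algebra in~\cite{DGR18,GRS21}.
To remove cycles we interpolate in the number of connected components.
This idea is due to Ambainis, Childs and Liu~\cite{ACL11}, building on~\cite{Aar02}; see~\cite{KSS26} for recent progress and~\cite{Zha12,CGTV24} for similar uses of Markov's inequality for polynomials.
Our analysis of the switching network rests on~\cite{DS81,DSC93}.
The geometric stage is inspired by the Cassie--Baxter law for wetting on patterned surfaces~\cite{CB44} and by continuous max-flow min-cut duality~\cite{Str83}.

\section{Problem formulation and results}

\subsection{The bubble problem}

Throughout, $\Omega\subset\R^n$ is a ball or a box, and Lipschitz constants refer to the Euclidean distance.
We normalize the area by the volume of $\Omega$, so that a flat surface has area $1$.

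\begin{problem}[Bubble]\label{prob:bubble}
Given a Lipschitz function $b:\partial\Omega\to[0,1]$, estimate
\[
\Area(b):=\inf\left\{\frac1{|\Omega|}\int_\Omega\sqrt{1+|\nabla u|^2}\ \middle|\ u\text{ is Lipschitz on }\overline\Omega,\ u=b\text{ on }\partial\Omega\right\}.
\]
\end{problem}

An algorithm may fix any finite set of boundary points and any finite precision.
A \emph{query} is the unitary $|p\rangle|a\rangle\mapsto|p\rangle|a\oplus[b(p)]\rangle$, where $[b(p)]$ is $b(p)$ truncated to that precision.
All other operations are free.
The algorithm must succeed with probability at least $2/3$ on every admissible $b$.

\subsection{Lower bounds}

\begin{theorem}[ball]\label{thm:ball}
There is a constant $c_0>0$ such that the following holds for all large $n$.
Let $\Omega$ be the unit ball of $\R^n$.
Every quantum algorithm that estimates $\Area(b)$ within additive error $\sqrt n$, for all $n^{10}$-Lipschitz $b:\partial\Omega\to[0,1]$, makes at least $2^{n^{c_0}}$ queries.
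\end{theorem}

On the ball, $\Area(b)\le n/2+1$ by Lemma~\ref{lem:layer} with $u=1/2$.
Hence the same bound holds for relative error $n^{-1/2}$.

\begin{theorem}[box]\label{thm:box}
There are constants $c_0,C_0>0$ such that the following holds for all integers $n\ge C_0$ and $K\ge n^{C_0}$.
Let $\Omega=(0,1)^{n-1}\times(-1/K,1/K)$, and consider $K^{10}$-Lipschitz data $b:\partial\Omega\to[0,1]$.
\begin{enumerate}
\item Every quantum algorithm that estimates $\Area(b)$ within additive error $1$ makes at least $K^{c_0n}$ queries.
\item The values of $b$ at $K^{C_0n}$ fixed points determine $\Area(b)$ within additive error $1/K$.
\end{enumerate}
\end{theorem}

We have not tried to optimize any exponent.

\section{The hard instances}\label{sec:instances}

We construct two distributions of boundary data, indexed by $j\in\{0,1\}$.
They depend on an integer $m$, larger than a suitable absolute constant, and an even integer $k\ge m^{30}$.
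Set
\[
N:=k^m,\qquad N_0:=N/k,\qquad r:=\lceil\log_2N\rceil .
\]

\subsection{Two matrices}\label{sec:matrices}

Take a set of \emph{types}, split into classes that are ordered as
\[
A_0,\quad B_1,A_1,D_1,\quad B_2,A_2,D_2,\quad\dots,\quad B_r,A_r,D_r,\quad B_{r+1},A_{r+1},
\]
with $|A_i|=3r+2-i$, $|B_i|=|A_i|+1$ and $|D_i|=2$.
There are $q=5r^2+13r+5$ types.
For $1\le i\le r$, let $L_i$ be the union of the classes after $D_i$, let $L_i':=L_i\setminus B_{i+1}$, and let $n_i:=|L_i'|$.
Define
\[
\sigma_1:=1,\qquad w_i:=\frac{\sigma_i}{2n_i+1},\qquad\sigma_{i+1}:=\sigma_i-2w_i\quad(1\le i\le r),\qquad w_{r+1}:=\frac{\sigma_{r+1}}{|B_{r+1}|}.
\]
The symmetric $q\times q$ matrix $W_0$ is constant on each block below, where $1\le i\le r$.
It is zero outside these blocks and their transposes:
\begin{align*}
W_0(A_i,B_i)&=\frac{2n_iw_i}{|B_i|}, & W_0(D_i,B_i)&=\frac{n_iw_i}{|B_i|}, & W_0(A_i,B_{i+1})&=\frac{w_i}{|A_i|},\\
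W_0(D_i,D_i)&=\frac{w_i}2, & W_0(D_i,L_i')&=w_i, & W_0(B_{i+1},B_{i+1})&=\frac{w_i+w_{i+1}}{|B_{i+1}|},\\
W_0(A_0,B_1)&=1, & W_0(A_{r+1},B_{r+1})&=w_{r+1}.
\end{align*}
Fix types $a^*\in A_{r+1}$ and $b^*\in B_{r+1}$.
Writing $e_v$ for the standard basis vectors, put
\[
W_1:=W_0+w_{r+1}(e_{a^*}-e_{b^*})(e_{a^*}-e_{b^*})^{\mathsf T}.
\]

\subsection{A random graph}\label{sec:graph}

Call the points of $[k]^m$ \emph{ports}.
They split into $N_0$ \emph{lines} parallel to the first axis, and $\bar x$ denotes the line through $x$.
Put an independent Poisson clock of rate $1$ on every edge of the grid graph $[k]^m$, and run the clocks for time $T:=k^3$.
Each ring transposes the two ends of its edge.
Let $\pi$ be the permutation of the ports obtained by applying these transpositions in order.

Form a bipartite multigraph with one left and one right vertex for each line.
Each port $x$ gives an edge from the left vertex $\bar x$ to the right vertex $\overline{\pi(x)}$.
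Give the $2N_0$ vertices independent uniform types.
Then \emph{retain} each edge independently, with probability $W_j(v,v')$ if its ends have types $v$ and $v'$.
Let $\xi_x\in\{0,1\}$ indicate that the edge of $x$ is retained, and let $\xi'_y:=\xi_{\pi^{-1}(y)}$.
Let $\mu$ be the size of a maximum matching of retained edges.

\subsection{Drawing the graph in a grid}\label{sec:drawing}

\begin{definition}[Cut value]
A \emph{grid} $\Gamma$ is a product of $d$ integer intervals, with nearest neighbours adjacent.
Given capacities $c_e\ge0$ on its edges and forces $h_a\in\R$ on its nodes, let
\[
\cut(c,h):=\min_{v\in[0,1]^\Gamma}\ \sum_{e=\{a,a'\}}c_e|v_a-v_{a'}|+\sum_ah_a\left(v_a-\tfrac12\right).
\]
\end{definition}

Thresholding at a uniformly random level shows that some minimizer is $\{0,1\}$-valued.

Split $[0,T]$ into $k^9$ \emph{slots} of length $k^{-6}$.
A ring is \emph{clean} if no other ring in its slot involves either of its two ports, and \emph{dirty} otherwise.
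We use
\[
\Gamma:=[k]^m\times\{0,\dots,l^*\}\times\{0,1\},\qquad l^*:=3k^9+1,\qquad d:=m+2,\qquad S:=2k+2.
\]
A \emph{wire} starts at each node $(x,1,0)$.
The $i$-th slot carries the wires from layer $l=3i-2$ to layer $l+3$.
If the slot has a clean ring on $\{x,y\}$, with $x$ lexicographically first, the two wires cross as follows:
\begin{align*}
&(x,l,0),\ (x,l,1),\ (y,l,1),\ (y,l+1,1),\ (y,l+2,1),\ (y,l+2,0),\ (y,l+3,0);\\
&(y,l,0),\ (y,l+1,0),\ (x,l+1,0),\ (x,l+2,0),\ (x,l+3,0).
\end{align*}
All other wires go straight.
The wires are node-disjoint.
The capacities and forces are zero except for the following.
\begin{itemize}
\item Wire edges have capacity $1$, and the \emph{entry edge} from $(x,0,0)$ to $(x,1,0)$ has capacity $\xi_x$.
\item If $x,y$ are adjacent on a line and $l\in\{0,l^*\}$, the \emph{line edge} from $(x,l,0)$ to $(y,l,0)$ has capacity $S$.
\item $h_{(x,0,0)}=\xi_x-2\cdot\one[x_1=1]$ and $h_{(y,l^*,0)}=-\xi'_y+2\cdot\one[y_1=1]$.
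\end{itemize}
The instance is described by a string $\zeta$ of at most $N^2/4$ bits.
It consists of $\xi$, $\xi'$ and the \emph{wire bits}, which are the capacities of all edges other than entry and line edges.
The rest of the construction makes sense for an arbitrary string $\zeta$.

\subsection{From the grid to a force field}\label{sec:force}

Translate $\Gamma$ to $\prod_{i=1}^d[k_i]$.
Set $\alpha:=1/(2dS)$, $\rho:=k^{-14}$, $\delta:=\rho^2$, and
\[
X:=\prod_{i=1}^d(0,k_i+1),\qquad Y:=X\times(0,\delta).
\]
The \emph{core} $Q_a\subset X$ of a node $a$ is the open cube of side $1-2\rho$ centred at $a$.
The \emph{connector} $C_e$ of an edge $e$ is the box of thickness $2\rho$ between the facing facets of its two cores.
Define functions on $X$ by
\[
\theta:=\begin{cases}0&\text{on cores},\\ \sqrt{1-\alpha^2c_e^2}&\text{on }C_e,\\ 1&\text{elsewhere},\end{cases}
\qquad\qquad
f_0:=\begin{cases}\alpha h_a/(1-2\rho)&\text{on }Q_a,\\0&\text{elsewhere}.\end{cases}
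\]
With $\varpi(z):=\min\{1,\ z/\delta^2,\ (\delta-z)/\delta^2\}$, the \emph{force field} on $Y$ is
\[
f(x,z):=f_0(x)-\theta(x)\varpi'(z).
\]
It satisfies $|f|\le\rho^{-4}$, and it is constant on each open cube of the lattice $\rho^4\mathbb Z^{d+1}$.

\subsection{From the force field to boundary data}\label{sec:stripes}

Let $d':=d+1$, and from now on write points of $\R^n$ as $(x,y)\in\R^{d'}\times\R^{n-d'}$.
We consider two domains, each with an integer $P$ and a vector field $Z$:
\begin{align*}
\text{ball:}&\quad\Omega=\{|x|^2+|y|^2<1\}, && P=n-d', && Z=(0,y);\\
\text{box:}&\quad\Omega=(0,1)^{d'}\times(-1/K,1/K), && P=K, && Z=(0,Ky).
\end{align*}
Extend $f$ to $\R^{d'}$ by repeated reflection in the facets of $Y$, and rescale it:
\[
f_\varepsilon(x):=\frac{f(x/\varepsilon)}{\varepsilon},\qquad\frac1\varepsilon:=k^{81}\lceil\sqrt n\,\rceil,\qquad F:=\frac1{\varepsilon\rho^4},\qquad\eta:=\frac1{FP^4}.
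\]
The reflected copies of $\varepsilon Y$ are called \emph{tiles}.
We have $|f_\varepsilon|\le F$, and we will always have $F\le P$.

On each open cube of the lattice $\eta\mathbb Z^{d'}$, the function $\phi:=(1-f_\varepsilon/P)/2\in[0,1]$ is constant.
The \emph{stripe} of the cube is the open sub-box on which $x_1$ runs through the first fraction $\phi$ of its range.
Let $b_0$ be the indicator function of the union of the stripes.
The boundary data is
\[
b(x,y):=\min\left\{1,\ \eta^{-2}\dist\big(x,\{b_0=0\}\big)\right\}.
\]
This function is $P^{10}$-Lipschitz.
Its value at a given point depends only on the value of $f_\varepsilon$ on one lattice cube, and hence on at most one bit of $\zeta$.

\section*{Part II: Proving Theorem~\ref{thm:ball} and Theorem~\ref{thm:box}}
\addcontentsline{toc}{section}{Part II: Proving Theorem~\ref{thm:ball} and Theorem~\ref{thm:box}}

\section{Preliminaries}

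The letter $C$ denotes absolute constants, and $(a)_i:=a(a-1)\cdots(a-i+1)$.

\subsection{Polynomials}

\begin{itemize}
\item \textbf{The polynomial method}~\cite{BBCMW01}.
Suppose each oracle answer depends on at most one bit of $\zeta$.
Then a $Q$-query quantum algorithm accepts with probability $p(\zeta)$, where $p$ is a multilinear polynomial of degree at most $2Q$.
Since $0\le p\le1$ on all bit strings, inclusion--exclusion bounds each coefficient of degree $i$ by $2^i$.
\item \textbf{Markov's inequality for polynomials.}
A real polynomial $R$ of degree at most $s$ satisfies $\|R'\|_\infty\le(2s^2/L)\|R\|_\infty$ on any interval of length $L$.
\end{itemize}

\subsection{The symmetric group}

The irreducible unitary representations $U_\lambda$ of the symmetric group on $N$ points are indexed by the partitions $\lambda$ of $N$.
Call $N-\lambda_1$ the \emph{level} of $\lambda$.
We use two standard facts~\cite{Sag01,DS81}.
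\begin{itemize}
\item Every $U_\lambda$ of level $i$ occurs in the permutation representation on $i$-tuples of distinct points.
In particular, the squared dimensions of these $U_\lambda$ sum to at most $N^{2i}$.
\item The sum of $U_\lambda(\tau)$ over all transpositions $\tau$ is a scalar, namely the sum of (column $-$ row) over the boxes of $\lambda$.
This is at most $N(\lambda_1-1)/2$.
So at level $i$,
\begin{equation}\label{eq:content}
\sum_\tau\big(I-U_\lambda(\tau)\big)\succeq\frac{Ni}2\,I .
\end{equation}
\end{itemize}

\subsection{Relaxing the boundary condition}

The next lemma is standard; see~\cite[Chapter 14]{Giu84}.

\begin{lemma}[Boundary layer]\label{lem:layer}
For all Lipschitz $u$ on $\overline\Omega$ and Lipschitz $b,b'$ on $\partial\Omega$,
\[
|\Omega|\Area(b)\le\int_\Omega\sqrt{1+|\nabla u|^2}+\int_{\partial\Omega}|u-b|,
\qquad
|\Area(b)-\Area(b')|\le\frac1{|\Omega|}\int_{\partial\Omega}|b-b'|.
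\]
\end{lemma}

\begin{proof}
Extend $b$ to a Lipschitz function on $\overline\Omega$, and add $(1-\dist(\cdot,\partial\Omega)/\kappa)_+(b-u)$ to $u$.
The sum equals $b$ on $\partial\Omega$.
As $\kappa\to0$, the $L^1$ norm of the gradient of the added term tends to $\int_{\partial\Omega}|u-b|$.
This proves the first inequality, and the second follows from it.
\end{proof}

\section{Proof outline and techniques}

We must show that the two distributions have different areas, and that polynomials of low degree cannot tell them apart.
Lemmas~\ref{lem:matrices}--\ref{lem:cycles} do not use the geometry of the ports.
They hold for any $r\ge2$ and any set of ports split into $N_0$ lines of size $k$.

\subsection{Trees do not see the matching number}

For a multigraph $G$, let $\dens(G,W)$ be the mean of $\prod_{uu'\in E(G)}W(v_u,v_{u'})$ over independent uniform types $v_u$.
Given $\pi$, the probability that all edges of a subgraph $G$ are retained is $\dens(G,W_j)$.

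\begin{lemma}[The two matrices]\label{lem:matrices}
The entries of $W_0$ and $W_1$ lie in $[0,1]$, and the following hold.
\begin{enumerate}[(i)]
\item The set $\mathcal A:=\bigcup_iA_i$ has size $(q+1)/2$, and $W_0$ vanishes on $\mathcal A\times\mathcal A$.
\item There is an involution $\iota$ of the types with $W_1(v,\iota v)\ge q^{-2}$ for all $v$.
\item $\dens(G,W_0)=\dens(G,W_1)$ for every forest $G$ with fewer than $2^r$ edges.
\end{enumerate}
\end{lemma}

The reason for (iii) is that $D_i$ cancels the signal that $A_i$ passes to the later classes.
Only a product of two such signals survives, so the smallest useful tree doubles in size at each step.
The matching number, in contrast, depends only on which entries are nonzero.

\begin{lemma}[Matching numbers]\label{lem:matching}
Suppose that $k\ge10^7q^5$, that $N_0\ge k^3$, and that $\pi$ has density at most $2$ with respect to the uniform distribution.
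With probability at least $0.99$,
\[
\mu\le\Big(1-\frac3{4q}\Big)N_0\quad\text{if }j=0,\qquad\qquad\mu\ge\Big(1-\frac1{4q}\Big)N_0\quad\text{if }j=1.
\]
\end{lemma}

\begin{proof}[Proof of Lemmas~\ref{lem:matrices} and~\ref{lem:matching}]
See Appendix~\ref{app:matrices}.
\end{proof}

\subsection{Low degree does not see cycles}

\begin{definition}[Patterns]
A \emph{pattern} $\gamma$ is a set of pairs $(x,y)$ of ports in which no first coordinate and no second coordinate is repeated.
We view it as the bipartite multigraph with an edge from $\bar x$ to $\bar y$ for each pair, and with no isolated vertices.
It is \emph{cyclic} if it contains a cycle; two parallel edges count as a cycle.
For a permutation $\sigma$, let $\one_\gamma(\sigma)$ indicate that $\sigma(x)=y$ for all $(x,y)\in\gamma$.
\end{definition}

\begin{lemma}[Cycles]\label{lem:cycles}
Let $s\ge1$ and $N_0\ge6000s^{10}$.
Let $\Phi$ be a real linear combination of functions $\one_\gamma$ with $\gamma$ cyclic and $|\gamma|\le s$.
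Then the mean of $\Phi$ over all permutations has absolute value at most $\|\Phi\|_\infty/s^2$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:perm}.
\end{proof}

An algorithm for the bubble problem sees the wires, and not just their endpoints.
The next lemma says that looking at a few clocks is no more useful than looking at a few values of $\pi$.

\begin{lemma}[Clocks]\label{lem:clocks}
Let $g$ be a real function of the clocks of at most $t'$ edges, with $|g|\le1$, and let
\[
\varphi_g(\sigma):=N!\ \E\big[g\cdot\one[\pi=\sigma]\big].
\]
For every integer $s\ge32mk^2t'$, there is a real linear combination $\widetilde\varphi_g$ of functions $\one_\gamma$ with $|\gamma|\le s$ such that $\|\varphi_g-\widetilde\varphi_g\|_\infty\le2N^{-2s-2}$.
Moreover, the density $\varphi_1$ of $\pi$ is at most $2$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:perm}.
\end{proof}

\subsection{Minimal surfaces compute the matching number}

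\begin{lemma}[Drawing]\label{lem:drawing}
Let $N_{\rm dirty}$ be the number of dirty rings.
Then
\[
|\cut(c,h)-2(\mu-N_0)|\le2N_{\rm dirty},\qquad\E N_{\rm dirty}\le4m^2N_0/k^2 .
\]
\end{lemma}

The link between the cut and the area is the energy
\[
\mathcal E:=\inf\left\{\frac1{|Y|}\int_Y|\nabla u|+f\cdot\left(u-\tfrac12\right)\ \middle|\ u:\overline Y\to[0,1]\text{ is Lipschitz}\right\}.
\]
Taking $u=1/2$ shows that $\mathcal E\le0$.
The term $\theta\varpi'$ in $f$ pays for the part of an interface that faces the $z$-direction.
This leaves an effective surface tension $\sqrt{1-\theta^2}$ in the other directions.

\begin{lemma}[Force field]\label{lem:force}
With $\beta:=\alpha(1-2\rho)^{d-1}$, every string $\zeta$ satisfies
\[
0\le\mathcal E-\frac{\beta\cut(c,h)}{|X|}\le25d^2\rho .
\]
\end{lemma}

Both of our domains have a large ratio of surface to volume.
As a result, a slight bias in the stripes on the boundary acts as a force throughout the interior.

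\begin{lemma}[Stripes]\label{lem:stripes}
Let $\Delta$ be the diameter of a tile.
If $P\ge\max\{F,d'\}$ and $d'\Delta\sqrt n\le1$, then for both domains and every $\zeta$,
\[
\left|\Area(b)-\frac P2-\frac{\mathcal E}\varepsilon\right|\le C\left(d'+\frac{F^2}P+Fd'\Delta\sqrt n\right).
\]
\end{lemma}

\begin{proof}[Proof of Lemmas~\ref{lem:drawing}--\ref{lem:stripes}]
See Appendices~\ref{app:cuts} and~\ref{app:stripes}.
\end{proof}

\section{Proofs of Theorem~\ref{thm:ball} and Theorem~\ref{thm:box}}

\subsection{A common lower bound}

\begin{proposition}\label{prop:main}
Let $m,k$ be as in Section~\ref{sec:instances}.
Let $\Omega$ be one of the domains of Section~\ref{sec:stripes}, with $P\ge k^{208}\sqrt n$.
Every quantum algorithm that estimates $\Area(b)$ within additive error $\sqrt n$, for all $P^{10}$-Lipschitz $b:\partial\Omega\to[0,1]$, makes more than $t/2$ queries, where $t:=\lfloor k^{m/20}\rfloor$.
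\end{proposition}

\begin{proof}
We write $\E_j$ for the expectation under distribution $j$.

\paragraph{Step 1:} the areas are separated.
Since $q=O(m^2\log^2k)$ and $k\ge m^{30}$, Lemma~\ref{lem:matching} applies, the density bound being given by Lemma~\ref{lem:clocks}.
By Lemma~\ref{lem:drawing}, $2N_{\rm dirty}\le N_0/k$ with probability at least $0.99$.
As $k\ge4q$, with probability at least $0.98$ we have
\[
\cut(c,h)\le-\frac{N_0}q-\frac{N_0}k\quad\text{if }j=0,\qquad\qquad\cut(c,h)\ge-\frac{N_0}q+\frac{N_0}k\quad\text{if }j=1.
\]
We have $|X|\le20Nk^9$ and $\beta\ge\alpha/2$, so $\beta N_0/(k|X|)\ge2k^{-13}$.
Also $25d^2\rho\le k^{-13}$.
Put $\mathcal E_*:=-\beta N_0/(q|X|)$.
On the same event, Lemma~\ref{lem:force} gives $\mathcal E\le\mathcal E_*-k^{-13}$ if $j=0$, and $\mathcal E\ge\mathcal E_*+k^{-13}$ if $j=1$.

Next, $F=k^{56}/\varepsilon\le P$, $\Delta\le\varepsilon k^{10}$ and $d'\le k$.
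So Lemma~\ref{lem:stripes} applies, and its error is at most
\[
C\left(k+\frac{k^{112}}{\varepsilon^2P}+k^{67}\sqrt n\right)\le\frac{3Ck^{-14}}\varepsilon .
\]
Finally, $\sqrt n\le k^{-81}/\varepsilon$.
Put $A_*:=P/2+\mathcal E_*/\varepsilon$.
With probability at least $0.98$,
\begin{equation}\label{eq:separated}
\Area(b)<A_*-\sqrt n\quad\text{if }j=0,\qquad\qquad\Area(b)>A_*+\sqrt n\quad\text{if }j=1.
\end{equation}

\paragraph{Step 2:} every multilinear polynomial $p$ of degree at most $t$, with values in $[0,1]$ on all strings $\zeta$, satisfies $|\E_1p-\E_0p|\le0.01$.

Write $p=\sum_Ip_I\zeta^I$.
There are at most $N^2/4$ variables, so $\sum_I|p_I|\le(1+N^2/2)^t\le N^{2t}$.
Factor each monomial as $\zeta^I=g_I\,\xi^I$, where $g_I$ collects the wire bits and $\xi^I$ collects the bits of $\xi$ and $\xi'$.

The wire bit of an edge with an end above the port $x$ is determined by the clean rings at $x$.
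These are determined by the clocks of the edges that touch $x$ or a neighbour of $x$.
Hence $g_I$ depends on at most $t':=6m^2t$ clocks.

Given the clocks, and with $\pi=\sigma$, the mean of $\xi^I$ is $\dens(G_I(\sigma),W_j)$.
Here $G_I(\sigma)$ consists of the distinct edges named by the factors of $\xi^I$.
Let
\[
\Theta_I(\sigma):=\dens(G_I(\sigma),W_1)-\dens(G_I(\sigma),W_0)\in[-1,1].
\]
This number is determined by the values of $\sigma$ and $\sigma^{-1}$ at a total of at most $t$ fixed ports.
Since $t<2^r$, it vanishes when $G_I(\sigma)$ is a forest, by Lemma~\ref{lem:matrices}(iii).
So $\Theta_I$ is a linear combination of functions $\one_\gamma$ with $\gamma$ cyclic and $|\gamma|\le t$.

Now let
\[
\Phi(\sigma):=\sum_Ip_I\,\varphi_{g_I}(\sigma)\,\Theta_I(\sigma)=\varphi_1(\sigma)\big(\E_1[p\mid\pi=\sigma]-\E_0[p\mid\pi=\sigma]\big).
\]
The second expression shows that $|\Phi|\le2$, and that the uniform mean of $\Phi$ is $\E_1p-\E_0p$.
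Apply Lemma~\ref{lem:clocks} with $s:=32mk^2t'$, and let $\widetilde\Phi:=\sum_Ip_I\widetilde\varphi_{g_I}\Theta_I$.
Then
\[
\|\Phi-\widetilde\Phi\|_\infty\le N^{2t}\cdot2N^{-2s-2}\le2N^{-2}.
\]
A product $\one_\gamma\one_{\gamma'}$ is either $0$ or $\one_{\gamma\cup\gamma'}$.
So $\widetilde\Phi$ is a combination of cyclic patterns of size at most $s+t\le k^3t$.
For large $m$ we have $6000(k^3t)^{10}\le6000k^{30}\sqrt N\le N_0$.
Lemma~\ref{lem:cycles} therefore gives
\[
|\E_1p-\E_0p|\le\frac3{(s+t)^2}+\frac2{N^2}\le0.01 .
\]

\paragraph{Step 3:} conclusion.
Suppose the algorithm makes at most $t/2$ queries.
Accept when its output exceeds $A_*$.
Each value of $b$ depends on at most one bit of $\zeta$, so the acceptance probability is a polynomial $p$ as in Step 2.
But \eqref{eq:separated} gives $\E_1p\ge0.98\cdot\frac23$ and $\E_0p\le\frac13+0.02$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ball}}

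Let $k$ be the largest even integer with $k\le n^{1/420}$, and let $m:=\lfloor k^{1/30}\rfloor$.
For large $n$, the number $P=n-m-3$ lies between $k^{208}\sqrt n$ and $n$.
Proposition~\ref{prop:main} gives a lower bound of $\frac12\lfloor k^{m/20}\rfloor\ge2^{n^{c_0}}$ queries. \qed

\subsection{Proof of Theorem~\ref{thm:box}}

Let $m:=n-4$, so that $d'=n-1$.
Let $k$ be the largest even integer with $k\le K^{1/209}$.
If $C_0$ is large, then $k\ge m^{30}$ and $P=K\ge k^{208}\sqrt n$.
Proposition~\ref{prop:main} gives a lower bound of $\frac12\lfloor k^{m/20}\rfloor\ge K^{c_0n}$ queries.

For the second part, take a net of $K^{O(n)}$ points with covering radius $K^{-13}$ in $\partial\Omega$.
Two admissible functions that agree within $K^{-3}$ on the net agree within $3K^{-3}$ everywhere.
Since $|\partial\Omega|\le3K|\Omega|$, Lemma~\ref{lem:layer} shows that their areas differ by at most $9K^{-2}\le1/K$. \qed

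\section{Discussion: succinct data and matchings}

The proposal in~\cite{Lee25} concerns data with a short description, whereas our instances use exponentially many random bits.
For algorithms that only evaluate $b$, a standard cryptographic assumption removes this difference.
We need pseudorandom functions that are secure against superposition queries.
These exist if quantum-secure one-way functions do~\cite{Zha12}.

\begin{corollary}\label{cor:succinct}
Assume that such pseudorandom functions exist.
Then no polynomial-time quantum algorithm with query access to $b$ solves the task of Theorem~\ref{thm:ball} for all $n$, even if $b$ is promised to be computed by a fixed polynomial-time program from an unknown $n$-bit key.
\end{corollary}

\begin{proof}
Use the parameters from the proof of Theorem~\ref{thm:ball}.
Let a random function supply $\operatorname{poly}(n)$ bits to each clock, vertex and port.
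Use them to sample the clocks, the types and the retention decisions, each within total variation distance $2^{-k}$.
Allow at most $k^4$ rings per clock, round their times down to multiples of $k^{-6}2^{-k}$, and break ties by a fixed rule.

Each wire bit is now computable in polynomial time.
To compute $\xi_x$ or $\xi'_y$, follow one port forwards or backwards through the transpositions.
If it moves more than $k^4$ times, call the port \emph{long} and output $0$.
With the original clocks, the number of moves is dominated by a Poisson variable of mean $2mk^3$.
Since $\log N=o(k)$, all these changes alter the law of $\zeta$ by a negligible amount.
Each value of $b$ is now computable in polynomial time from the random function.

Replace the random function by a pseudorandom one.
This changes the acceptance probability of a polynomial-time algorithm negligibly, so by Step 2 above the algorithm cannot distinguish $j=0$ from $j=1$.

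It remains to check that the areas are still separated.
The only probabilistic input to Step 1 is Markov's inequality for three random variables: $N_{\rm dirty}/N_0$, and the variables $X_0^2$ and $X_1$ in the proof of Lemma~\ref{lem:matching}.
The expected fraction of long ports can be estimated by sampling, so it stays negligible.
Apart from long ports, each of the three expectations is the mean of a polynomially bounded quantity that can be sampled in polynomial time.
So these expectations also change negligibly.
Each long port changes $\cut(c,h)$ by at most $2$.
Thus \eqref{eq:separated} still holds with probability at least $0.97$, and Step 3 applies.
\end{proof}

The first stage of the construction gives a quantum counterpart of the lower bound of~\cite{BRR23}, with a smaller exponent.

\begin{corollary}\label{cor:matching}
For small $\epsilon_0>0$, estimating the matching number of a bipartite graph $G$ of maximum degree $O(\epsilon_0^{-5})$ within $\epsilon_0|V(G)|$ takes $2^{\Omega(\epsilon_0^{-1/2})}$ quantum adjacency-list queries in the worst case.
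\end{corollary}

\begin{proof}
Let $r$ be the largest integer with $8q\epsilon_0<1$.
Take $k=10^7q^5$, $N_0$ large and $\pi$ uniform, and let $G$ be the simple graph of retained edges.
By Lemma~\ref{lem:matching}, the algorithm distinguishes $j=0$ from $j=1$ with constant advantage.

The adjacency list of a vertex is determined by its $k$ pairs $(x,\pi(x))$ and their bits $\xi_x$.
So after $Q$ queries, the acceptance probability is a combination of terms $\one_\gamma\prod_x\xi_x$, where $|\gamma|\le2kQ$ and the product runs over some edges of $\gamma$.
Suppose $2kQ<2^r$.
Given $\pi$, the difference between the acceptance probabilities for $j=1$ and $j=0$ involves only cyclic patterns, by Lemma~\ref{lem:matrices}(iii).
Lemma~\ref{lem:cycles} bounds the advantage by $4^{-r}$, a contradiction.
\end{proof}

\section{Future directions}

\paragraph{Explicit data.}
Our results do not apply to algorithms that read a formula for $b$.
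Is the bubble problem hard in that model under a standard assumption?
The $L^1$ stability of the area seems to obstruct a direct reduction from NP.

\paragraph{Gentle data.}
The hard instances oscillate rapidly.
The complexity remains open for $1$-Lipschitz data, and for constant relative error.
On the ball we also do not know whether $2^{n^{c_0}}$ can be improved to $2^{\Omega(n)}$.

\paragraph{Other functionals.}
The proof uses only that the integrand is $1$-Lipschitz in $\nabla u$ and within a constant of $|\nabla u|$.
So both theorems also hold for the least gradient problem.
Which convex integrands admit an efficient quantum algorithm, and is any of them classically hard?

\appendix

\section{Omitted proofs: the two matrices}\label{app:matrices}

\begin{proof}[Proof of Lemma~\ref{lem:matrices}]
For $i\le r$ we have $n_i\ge|A_{r+1}|=2r+1$, so $w_i\le1/(4r)$.
Hence every $\sigma_i$ lies in $[1/2,1]$, and $1/(4q)\le w_i\le1/6$ for $1\le i\le r+1$.
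It follows that the entries of both matrices lie in $[0,1]$; note that $W_1(a^*,b^*)=0$.

We have $|A_i|=|B_{i+1}|$ for $0\le i\le r$, and $|A_{r+1}|-1=2r=\sum_i|D_i|$.
Let $\iota$ pair $A_i$ with $B_{i+1}$, pair $A_{r+1}\setminus\{a^*\}$ with $\bigcup_iD_i$, and fix $a^*$.
This pairing shows that $|\mathcal A|=(q+1)/2$, and no listed block of $W_0$ meets $\mathcal A\times\mathcal A$.
Each entry $W_1(v,\iota v)$ is at least $1/(4q|A_0|)\ge q^{-2}$.
This proves (i) and (ii).

For (iii), we first check that every row of $W_0$ outside $A_0\cup B_1$ sums to $1$.
Since $2\sum_{l<i}w_l=1-\sigma_i$, the row sums are
\begin{align*}
A_i\ (1\le i\le r):&\quad(1-\sigma_i)+2n_iw_i+w_i,\\
D_i\ (1\le i\le r):&\quad(1-\sigma_i)+n_iw_i+w_i+n_iw_i,\\
B_i\ (2\le i\le r):&\quad(1-\sigma_{i-1})+w_{i-1}+(w_{i-1}+w_i)+2n_iw_i,\\
A_{r+1}:&\quad(1-\sigma_{r+1})+|B_{r+1}|w_{r+1},\\
B_{r+1}:&\quad(1-\sigma_r)+w_r+(w_r+w_{r+1})+|A_{r+1}|w_{r+1}.
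\end{align*}
Each equals $1$.
In the third line, the last term is the joint contribution of $A_i$ and $D_i$.

For $1\le i\le r$, let $V_i$ be the space of vectors $g$ that are constant on each of $A_i$, $D_i$ and $L_i$ and satisfy
\[
2g(D_i)=g(A_i)+g(L_i).
\]
It is spanned by the all-ones vector $\one$, the vector $g_i:=\one_{A_i}+\frac12\one_{D_i}$, and the vectors $e_v$ for types $v$ before $A_i$.
Their images under $W_0$ take the following values:
\[
\begin{array}{l|ccc}
 & A_i & D_i & L_i\\\hline
W_0\one & 1&1&1\\
W_0g_i & 0& w_i/2& w_i\\
W_0e_v,\quad v\in B_i & 2n_iw_i/|B_i| & n_iw_i/|B_i| & 0\\
W_0e_v,\quad v\in D_l,\ l<i & w_l&w_l&w_l\\
W_0e_v,\quad\text{other }v\text{ before }A_i & 0&0&0
\end{array}
\]
Thus $W_0V_i\subseteq V_i$.
Since $a^*,b^*\in L_i$, the matrices $W_0$ and $W_1$ agree on $V_i$.
For $i\ge2$, a vector of $V_{i-1}$ is constant on $L_{i-1}\supseteq A_i\cup D_i\cup L_i$.
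So its entrywise product with a vector of $V_i$ lies in $V_i$.

For a rooted tree $G$, let $g_G(v)$ be the sum of the products of edge weights over all assignments of types that give the root type $v$.
We claim that if $G$ has fewer than $2^i$ edges, where $1\le i\le r$, then $g_G$ is the same for $W_0$ and $W_1$ and lies in $V_i$.
We induct on the number of edges.
\begin{itemize}
\item If there are no edges, then $g_G=\one$.
\item If the root has one child, then $g_G=W_jg_{G'}$, where $G'$ is the subtree of that child.
\item Otherwise $i\ge2$, and $G$ is obtained by gluing two smaller trees at their roots.
One of them has fewer than $2^{i-1}$ edges.
So $g_G$ is the product of a vector of $V_{i-1}$ and a vector of $V_i$, neither of which depends on $j$.
\end{itemize}
This proves the claim.
Summing over $v$ gives (iii) for trees, and $\dens$ is multiplicative over components.
\end{proof}

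\begin{proof}[Proof of Lemma~\ref{lem:matching}]
Let $j=0$.
By Lemma~\ref{lem:matrices}(i), the vertices with type outside $\mathcal A$ cover all retained edges.
Their number is $(1-1/q+X_0)N_0$, where $\E X_0=0$ and $\E X_0^2\le1/N_0$.
So $X_0\le1/(4q)$, except with probability at most $16q^2/N_0\le0.01$.

Let $j=1$.
If the ends of a retained edge have types $v$ and $\iota v$ for some $v$, give it weight $q/(kW_1(v,\iota v))$.
Give all other edges weight $0$.
The \emph{load} of a vertex is the total weight of its edges.
Given $\pi$ and the type of the vertex, the load has mean $1$.
If the vertex has no parallel edges, the load is a sum of $k$ independent terms and has variance at most $q^3/k$.
A given vertex has parallel edges with probability at most $2\binom k2\frac{k-1}{kN_0-1}\le1/k$.
Hence the variable
\[
X_1:=\frac1{N_0}\sum_{\text{vertices}}|\text{load}-1|\qquad\text{satisfies}\qquad\E X_1\le2\Big(\sqrt{q^3/k}+\frac2k\Big)\le\frac1{500q}.
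\]
So $X_1\le1/(4q)$ with probability at least $0.99$.
Scale the weights down at each overloaded vertex, first on the left and then on the right.
The result is a fractional matching of size at least $(1-X_1)N_0$.
In a bipartite graph, this implies $\mu\ge(1-X_1)N_0$.
\end{proof}

\section{Omitted proofs: cycles and clocks}\label{app:perm}

\begin{proof}[Proof of Lemma~\ref{lem:cycles}]
Assume $\|\Phi\|_\infty\le1$.
Call a distribution $\Prob$ on permutations \emph{symmetric} if it is invariant under relabelling the vertices on either side, and under relabelling the ports of any one vertex.
Write $\Prob(\gamma)$ for the mean of $\one_\gamma$.

\emph{Removing leaves.}
Suppose that a cyclic pattern $\gamma$ has a vertex of degree one, say the right vertex $\bar y$ of the pair $(x,y)$.
Let $\gamma^-:=\gamma\setminus\{(x,y)\}$.
Then
\[
\Prob(\gamma^-)=\sum_{y'}\Prob\big(\gamma^-\cup\{(x,y')\}\big),
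\]
where $y'$ ranges over the right ports not used by $\gamma^-$.
If $\Prob$ is symmetric, each term in which $\overline{y'}$ is not a vertex of $\gamma^-$ equals $\Prob(\gamma)$, and there is at least one such term.
The other patterns in this identity are cyclic, have at most $|\gamma|$ edges, and have fewer vertices than $\gamma$.
By induction there are coefficients $u_\gamma$ such that, for every symmetric $\Prob$,
\begin{equation}\label{eq:leafless}
\E_\Prob\Phi=\sum_\gamma u_\gamma\Prob(\gamma),
\end{equation}
where $\gamma$ ranges over nonempty patterns with at most $s$ edges and minimum degree at least two.

\emph{A family of symmetric distributions.}
Let $M\ge s$ and $0\le\ell\le N_0/M$ be integers.
Order the vertices on each side at random.
Cut each side into $\ell$ large blocks of size $M$, followed by $N_0-\ell M$ blocks of size one.
Match the ports of corresponding blocks by independent uniform bijections, and call the resulting distribution $\Prob_{M,\ell}$.

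A pattern can occur only if each of its components lies in one pair of corresponding blocks.
If $\gamma$ has $a$ left and $a'$ right vertices, then
\begin{equation}\label{eq:blocks}
\Prob_{M,\ell}(\gamma)=\frac1{(N_0)_a(N_0)_{a'}}\sum(\ell)_i\,(N_0-\ell M)_{i'}\prod_{G\text{ large}}\frac{(M)_{a_G}(M)_{a'_G}}{(kM)_{e_G}}\prod_{G\text{ small}}\kappa_G .
\end{equation}
The sum is over all ways to partition the components of $\gamma$ into groups $G$ and to declare each group large or small.
There are $i$ large and $i'$ small groups.
The group $G$ has $a_G$ left vertices, $a'_G$ right vertices and $e_G$ edges.
The constant $\kappa_G$ is $1/(k)_{e_G}$ if $a_G=a'_G=1$, and $0$ otherwise.

Let $H(M,\ell)$ be the expression obtained by inserting \eqref{eq:blocks} into \eqref{eq:leafless}.
For fixed $M$ it is a polynomial in $\ell$ of degree at most $s$, bounded by $1$ in absolute value at the integers of $[0,N_0/M]$.
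Every point of this interval is within distance $1$ of such an integer.
By Markov's inequality for polynomials,
\begin{equation}\label{eq:bounded}
|H(M,N_0/M)|\le2\qquad\text{whenever }N_0/M\ge4s^2 .
\end{equation}

\emph{Interpolation in $z=1/M$.}
At $\ell=N_0/M$, only the terms with $i'=0$ survive, and these have $i\ge1$.
Each is a constant multiple of
\[
(N_0z)_i\prod_Gz^{e_G-a_G-a'_G}\ \frac{\prod_{l<a_G}(1-lz)\prod_{l<a'_G}(1-lz)}{\prod_{l<e_G}(1-lz/k)} .
\]
All degrees in $\gamma$ are at least two, so $e_G\ge a_G+a'_G$.
Let $D(z):=\prod_{l=1}^s(1-lz/k)^s$.
Then $R(z):=D(z)H(1/z,N_0z)$ is a polynomial of degree at most $3s^2$, and $R(0)=0$.

Let $M_0:=36s^4$.
By \eqref{eq:bounded}, $|R(1/M)|\le2$ for all integers $M_0\le M\le M_0^2$.
Every point of $[0,1/M_0]$ is within $M_0^{-2}$ of such a $1/M$.
On this interval, Markov's inequality reads $\|R'\|_\infty\le\frac12M_0^2\|R\|_\infty$.
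Therefore $\|R\|_\infty\le4$, and $|R(1/N_0)|\le2M_0^2/N_0$.
Finally, $\Prob_{N_0,1}$ is the uniform distribution and $D(1/N_0)\ge1/2$.
So the uniform mean of $\Phi$ has absolute value at most $4M_0^2/N_0\le s^{-2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clocks}]
Fourier inversion gives
\[
\varphi_g(\sigma)=\sum_\lambda\dim U_\lambda\cdot\operatorname{tr}\Big(U_\lambda(\sigma)^{-1}\,\E[g\,U_\lambda(\pi)]\Big).
\]
Let $\widetilde\varphi_g$ be the real part of the sum over levels at most $s$.
The matrix entries of the permutation representation on $i$-tuples are functions $\one_\gamma$ with $|\gamma|=i$, so $\widetilde\varphi_g$ has the required form.

Fix $U=U_\lambda$ of level $i>s$.
Let $\mathcal L:=\sum_e(I-U(\tau_e))$, where $e$ runs over the edges of $[k]^m$ and $\tau_e$ transposes the ends of $e$.
Join each pair of ports by the path that corrects their coordinates in order.
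These paths have length at most $mk$, and each edge lies on at most $Nk$ of them.
The transposition $\tau$ of the ends of a path is a product of at most $2mk$ transpositions $\tau_e$ along the path, each used at most twice.
By the triangle and Cauchy--Schwarz inequalities, every vector $\psi$ satisfies
\[
\|(I-U(\tau))\psi\|^2\le4mk\sum_{e\in\text{path}}\|(I-U(\tau_e))\psi\|^2 .
\]
For any transposition, $\|(I-U(\tau))\psi\|^2=2\langle\psi,(I-U(\tau))\psi\rangle$.
Summing over all pairs and using \eqref{eq:content}, we get $\mathcal L\succeq\frac i{8mk^2}I$.

Remove from $\mathcal L$ the terms of the edges on which $g$ depends.
Since $i\ge32mk^2t'$, the remaining operator $\mathcal L'$ satisfies
\[
\mathcal L'\succeq\Big(\frac i{8mk^2}-2t'\Big)I\succeq\frac i{16mk^2}\,I .
\]
Condition on the clocks of the removed edges.
The conditional mean of $U(\pi)$ is a product of unitaries, one for each ring of these clocks, and of operators $e^{-T_l\mathcal L'}$, one for each interval between them.
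The interval lengths $T_l$ sum to $T=k^3$.
Since $k\ge64m^2\ln k$,
\[
\big\|\E[g\,U(\pi)]\big\|\le e^{-ik/(16m)}\le N^{-4i}.
\]
Therefore $\|\varphi_g-\widetilde\varphi_g\|_\infty\le\sum_{i>s}N^{2i}N^{-4i}\le2N^{-2s-2}$.
For $g=1$, take $t'=s=0$.
Then $\widetilde\varphi_1=1$, and so $\varphi_1\le2$.
\end{proof}

\section{Omitted proofs: cuts and force fields}\label{app:cuts}

\begin{proof}[Proof of Lemma~\ref{lem:drawing}]
Consider the nodes $(x,l,0)$ above one line, where $l\in\{0,l^*\}$.
Suppose $v$ has total variation $V$ along them, and replace all their values by the first one.
This saves $SV$ on the line edges.
It costs at most $kV$ on the other edges and at most $(k+2)V$ on the forces.
So we may assume that $v$ is constant there, with value $u_{\bar x}$ in layer $0$ and value $u'_{\bar x}$ in layer $l^*$.

The wire that starts at $x$ ends at $\widetilde\pi(x)$, where $\widetilde\pi$ is the product of the clean rings.
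Optimize along each wire, and note that the forces sum to zero.
This gives
\[
\cut(c,h)=\min_{u,u'}\ \sum_x\xi_x\Big(\big|u_{\bar x}-u'_{\overline{\widetilde\pi(x)}}\big|+u_{\bar x}-u'_{\overline{\pi(x)}}\Big)-2\sum_{\text{lines}}u+2\sum_{\text{lines}}u' .
\]
With $\pi$ in place of $\widetilde\pi$, the right side becomes
\[
2\min_{u,u'}\Big[\sum_{\text{lines}}(1-u)+\sum_x\xi_x\big(u_{\bar x}-u'_{\overline{\pi(x)}}\big)_++\sum_{\text{lines}}u'\Big]-2N_0=2\mu-2N_0,
\]
by the max-flow min-cut theorem for the usual matching network.
Deleting one transposition from a product changes the product at two points.
So $\pi$ and $\widetilde\pi$ differ at no more than $2N_{\rm dirty}$ ports, and each such port changes the objective by at most $1$.

The expected number of rings is at most $mNT$.
Each edge shares a port with at most $4m$ edges, itself included.
Hence $\E N_{\rm dirty}\le mNT\cdot4mk^{-6}=4m^2N_0/k^2$.
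\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:force}]
\emph{Lower bound.}
Integrate by parts in $z$, and use $|\nabla u|\ge\sqrt{1-\theta^2}\,|\nabla_xu|+\theta|\partial_zu|$.
This gives
\[
\int_Y|\nabla u|+f(u-\tfrac12)=\int_Y|\nabla u|+\theta\varpi\,\partial_zu+f_0(u-\tfrac12)\ \ge\ \int_Y\sqrt{1-\theta^2}\,|\nabla_xu|+f_0(u-\tfrac12).
\]
Fix $z$, and let $v_a$ be the mean of $u(\cdot,z)$ over $Q_a$.
Then $\int_{Q_a}f_0(u-\frac12)=\beta h_a(v_a-\frac12)$.
For $e=\{a,a'\}$, integrating along segments parallel to $e$ gives
\[
\beta c_e|v_a-v_{a'}|\le\alpha c_e\int_{Q_a\cup C_e\cup Q_{a'}}|\nabla_xu| .
\]
Sum over $e$.
Each core receives total weight at most $2d\alpha S=1$, and $C_e$ receives weight $\alpha c_e=\sqrt{1-\theta^2}$.
So each slice contributes at least $\beta\cut(c,h)$, which proves the lower bound.

\emph{Upper bound.}
Let $U\subseteq\Gamma$ be a set whose indicator attains $\cut(c,h)$.
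Each of the $2d$ facets of the unit cube centred at $a\in U$ corresponds to an edge $e$; put $c_e=0$ if $e$ leaves the grid.
Define
\[
\omega_e:=\frac{\delta\sqrt{1-\alpha^2c_e^2}}{\alpha c_e}\quad\text{if }c_e>0,\qquad\qquad\omega_e:=\rho\quad\text{if }c_e=0.
\]
Since $\rho\le\alpha$, we always have $\omega_e\le\rho$.
Let $R_{a,e}$ be the function of one coordinate that equals $1$ on the side of the facet containing $a$, falls linearly to $0$ over distance $\omega_e$ beyond the facet, and then stays $0$.
Put
\[
v:=\max_{a\in U}\ \min_eR_{a,e},
\]
with $v=0$ if $U$ is empty.
Then $v=1$ on the unit cubes of $U$, and $v=0$ on all other cores.

Let $u_\kappa$ be the function $((1+\kappa)v(x)-z/\delta)/\kappa$, truncated to $[0,1]$.
It equals $v$ wherever $v\in\{0,1\}$.
Elsewhere it varies only in a layer of height at most $\kappa\delta$, and it tends to $\one[z<\delta v(x)]$ as $\kappa\to0$.
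In the limit we obtain
\begin{equation}\label{eq:graph}
|Y|\,\mathcal E\le\delta\int_Xf_0(v-\tfrac12)+\int_{\{0<v<1\}}\Big(\sqrt{1+\delta^2|\nabla v|^2}-\theta\,\varpi(\delta v)\Big).
\end{equation}
The first term is $\delta\beta\sum_ah_a(\one_U(a)-\frac12)$, and the second integrand is nonnegative.

Almost every point of $\{0<v<1\}$ satisfies $v=R_{a,e}$ and $\nabla v=\nabla R_{a,e}$ for some pair $(a,e)$ whose slab
\[
\{0<R_{a,e}<1\}\cap\big(a+[-\tfrac12-\rho,\tfrac12+\rho]^d\big)
\]
contains the point.
We bound the contribution of one slab.
Its thickness is $\omega_e$, and its cross-section has area $(1+2\rho)^{d-1}\le2$.
We have $\varpi(\delta R_{a,e})=1$ outside a fraction $2\delta$ of it, so replacing $\varpi$ by $1$ costs at most $4\delta\rho$.
Split the slab into a central part, which has the cross-section of a core, and a rim.
\begin{itemize}
\item The rim has cross-section at most $8d\rho$, and $\theta=1$ on it.
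The integrand is at most $\delta/\omega_e$, so the rim contributes at most $8d\rho\delta$.
\item If both ends of $e$ lie in $U$, then $v=1$ on the central part, which contributes nothing.
\item Otherwise, if $c_e=0$, the central part contributes at most $\rho\cdot\frac12(\delta/\rho)^2=\delta\rho/2$.
\item Otherwise the central part lies in $C_e$, and the integrand is $1/\theta-\theta=\alpha^2c_e^2/\theta$.
The contribution is at most $\delta\beta c_e$.
\end{itemize}
There are at most $2d|X|$ slabs.
So the right side of \eqref{eq:graph} is at most
\[
\delta\beta\cut(c,h)+2d|X|(8d+4.5)\delta\rho\le\delta\beta\cut(c,h)+25d^2\rho|Y|.\qedhere
\]
\end{proof}

\section{Omitted proofs: stripes}\label{app:stripes}

\begin{proof}[Proof of Lemma~\ref{lem:stripes}]
Put $\vartheta:=d'\Delta\sqrt n\le1$.
We begin with three estimates.

\emph{The field $Z$.}
Let $\nu$ be the outer normal.
In both domains,
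\[
|Z|\le1,\qquad\diver Z=P,\qquad0\le Z\cdot\nu\le1,\qquad|\partial\Omega|\le(P+2d')|\Omega|\le3P|\Omega| .
\]
Since $Z$ points in the $y$-directions, bounded measurable functions of $x$ behave as constants when we integrate by parts against it.
In particular, every function $G(x)\in[0,1]$ satisfies
\begin{equation}\label{eq:trace}
\int_{\partial\Omega}G\le\int_{\partial\Omega}G\,Z\cdot\nu+\int_{\partial\Omega}(1-Z\cdot\nu)\le P\int_\Omega G+2d'|\Omega| .
\end{equation}

\emph{Oscillation.}
The function $b_0-\phi$ has mean zero along each segment that crosses a lattice cube in the direction $x_1$.
So it is the $x_1$-derivative of a function bounded by $\eta$.
For every Lipschitz $G$ on $\overline\Omega$, it follows that
\begin{equation}\label{eq:osc}
\Big|\int_\Omega(b_0-\phi)G\Big|\le\eta\Big(\int_\Omega|\partial_1G|+\int_{\partial\Omega}|G|\Big).
\end{equation}

\emph{Tiles at the boundary.}
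Call a set of the form $(\text{tile})\times\{y\}$ a \emph{plate}.
We claim that the plates meeting both $\Omega$ and its complement fill a volume of at most $C\vartheta|\Omega|$.
For the box, their relative volume is at most $(1+2\Delta)^{d'}-(1-2\Delta)^{d'}\le C\vartheta$.
For the ball, let $R:=\sqrt{1-|y|^2}$, and let $\E$ denote the mean over $\Omega$.
These plates lie in the set where $\big||x|-R\big|\le\Delta$, so their relative volume is at most $2\,\E[(1+\Delta/R)^{d'}-1]$.
Writing $\mathsf v_i$ for the volume of the unit $i$-ball and $a!$ for the value of the gamma function at $a+1$, we have
\[
\E R^{-d'}=\frac{\mathsf v_{d'}\mathsf v_{n-d'}}{\mathsf v_n}=\frac{(n/2)!}{(d'/2)!\,((n-d')/2)!}\le n^{d'/2}.
\]
By Minkowski's inequality, $\E(1+\Delta/R)^{d'}\le(1+\Delta\sqrt n)^{d'}\le1+C\vartheta$.
This proves the claim.
By scaling, it also holds for concentric balls of radius between $1/2$ and $1$.

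\emph{Reduction to total variation.}
For Lipschitz $u:\overline\Omega\to[0,1]$, let
\[
J(u):=\int_\Omega|\nabla u|+\int_{\partial\Omega}|u-b_0| .
\]
Allowing values outside $[0,1]$ would not lower the infimum of $J$.
The functions $b$ and $b_0$ differ on a fraction at most $2d'\eta$ of each tile.
So \eqref{eq:trace} gives $\int_{\partial\Omega}|b-b_0|\le Cd'|\Omega|$.
By Lemma~\ref{lem:layer} and the inequalities $|\nabla u|\le\sqrt{1+|\nabla u|^2}\le1+|\nabla u|$,
\[
\Big|\Area(b)-\frac{\inf J}{|\Omega|}\Big|\le Cd' .
\]
It remains to estimate $\inf J$.
We will use the identities
\begin{equation}\label{eq:linear}
|u-b_0|=\tfrac12+(1-2b_0)(u-\tfrac12),\qquad\qquad1-2\phi=f_\varepsilon/P .
\end{equation}
By scaling, the infimum of the mean of $|\nabla u|+f_\varepsilon(u-\frac12)$ over a tile is $\mathcal E/\varepsilon\le0$.

\emph{Upper bound.}
Choose $u$ on one tile so that this mean is at most $\min\{0,\mathcal E/\varepsilon+1\}$.
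Then the mean of $|\nabla u|$ is at most $F/2$.
Extend $u$ by reflection to a function of $x\in\R^{d'}$.
Apply \eqref{eq:trace} to $|u-b_0|$, and then use \eqref{eq:linear} and \eqref{eq:osc}.
The error from \eqref{eq:osc} is at most $C\eta P^2|\Omega|$, so
\[
J(u)\le\frac P2|\Omega|+\int_\Omega\Big(|\nabla u|+f_\varepsilon(u-\tfrac12)\Big)+Cd'|\Omega| .
\]
The integrand is at least $-F/2$.
Enlarging the region of integration to all plates that meet $\Omega$ therefore lowers the integral by at most $CF\vartheta|\Omega|$.
The mean over each plate is nonpositive and at most $\mathcal E/\varepsilon+1$.
Hence
\[
\frac{J(u)}{|\Omega|}\le\frac P2+\frac{\mathcal E}\varepsilon+C(d'+F\vartheta).
\]

\emph{Lower bound.}
We may assume $J(u)\le J(0)$, so that $\int_\Omega|\nabla u|\le3P|\Omega|$.
Let $\varrho:=|(x,y)|$ for the ball and $\varrho:=K|y|$ for the box.
Choose a smooth function $\psi\in[0,1]$ of $\varrho$ that vanishes for $\varrho\le1-P^{-2}$ and equals $1$ at $\varrho=1$, with first and second derivatives in $\varrho$ bounded by $CP^2$ and $CP^4$.
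Then
\[
|\diver(\psi Z)|\le CP^3,\qquad|\partial_1\diver(\psi Z)|\le CP^4,\qquad(1-\psi)Z\cdot\nu=0\ \text{ on }\partial\Omega .
\]
In particular, $\int_\Omega\diver(\psi Z)=P|\Omega|$.
Integration by parts gives
\[
\int_{\partial\Omega}|u-b_0|\ge\int_{\partial\Omega}|u-b_0|\,\psi Z\cdot\nu\ge\int_\Omega\diver(\psi Z)\,|u-b_0|-\int_\Omega\psi|\nabla u| .
\]
Use \eqref{eq:linear}, and apply \eqref{eq:osc} to $G=\diver(\psi Z)(u-\frac12)$.
The error is at most $C\eta P^4|\Omega|\le C|\Omega|$, so
\[
\int_\Omega\diver(\psi Z)\,|u-b_0|\ge\frac P2|\Omega|+\int_\Omega\diver(\psi Z)\frac{f_\varepsilon}P(u-\tfrac12)-C|\Omega| .
\]
Write $\diver(\psi Z)=P-\diver((1-\psi)Z)$ and integrate by parts again.
The last integral becomes
\[
\int_\Omega f_\varepsilon(u-\tfrac12)+\int_\Omega(1-\psi)\frac{f_\varepsilon}P\,Z\cdot\nabla u .
\]
Together, these inequalities give
\[
J(u)\ge\frac P2|\Omega|+\int_\Omega\Big[\Big(1-\frac FP\Big)(1-\psi)|\nabla u|+f_\varepsilon(u-\tfrac12)\Big]-C|\Omega| .
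\]
On each plate inside $\Omega\cap\{\varrho<1-P^{-2}\}$, the bracket has mean at least
\[
\Big(1-\frac FP\Big)\frac{\mathcal E}\varepsilon-\frac{F^2}{2P}\ \ge\ \frac{\mathcal E}\varepsilon-\frac{F^2}{2P},
\]
and this last number is negative.
The rest of $\Omega$ has relative volume at most $C(1/P+\vartheta)$; for the ball, this uses $n\le2P$.
There the bracket is at least $-F/2$.
Therefore
\[
\frac{J(u)}{|\Omega|}\ge\frac P2+\frac{\mathcal E}\varepsilon-C\Big(1+\frac{F^2}P+F\vartheta\Big).\qedhere
\]
\end{proof}

\end{document}
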